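# Euclidean Projections onto Spectrahedra in Doubly Logarithmic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the Euclidean projection of a symmetric $n\times n$ matrix onto a spectrahedron, such as the set of correlation matrices or of quantum channels. Known worst-case bounds for accuracy $\varepsilon$ either grow at least like $\log(1/\varepsilon)$ or are exponential in the dimension. We show that Newton's method, safeguarded by a multidimensional bisection, needs $O(n\log\log(1/\varepsilon))$ iterations and $\mathrm{poly}(n,\log\kappa)\log\log(1/\varepsilon)$ arithmetic operations. Here $\kappa$ measures the nondegeneracy of the constraints, and it is explicitly bounded for both sets above. Neither strict complementarity nor an eigenvalue gap is assumed. Consequently, exact questions about the projection, such as its rank, take polynomially many arithmetic operations. With a matching hardness result, we show that comparing two entries of the nearest correlation matrix is polynomial-time equivalent to PosSLP. A uniform doubly logarithmic iteration bound also holds when the semidefinite cone is replaced by any fixed semialgebraic convex set.

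## 1. Introduction

Given a symmetric $n\times n$ matrix $V$ and a nonempty closed convex set $G$, the Euclidean projection problem asks for

$$X^\star=\pi_G(V)=\arg\min_{X\in G}\tfrac12\|X-V\|^2, \tag{1}$$

where $\|\cdot\|$ is the Frobenius norm. We take $G$ to be a spectrahedron,

$$G=\{X\succeq0 \mid \mathcal AX=\mathbf b\}, \tag{2}$$

with $\mathcal A$ a linear map into $\mathbb R^m$. Two standard examples are

$$G_1=\{X\succeq 0\mid \mathrm{diag}(X)=\mathbf 1\},\qquad G_2=\{X\succeq0\mid \mathrm{tr}_2X=I_p\}, \tag{3}$$

where $\mathrm{tr}_2$ is the partial trace over the second factor of $\mathbb R^p\otimes\mathbb R^q$. Projecting onto $G_1$ is the nearest correlation matrix problem (Higham, 2002). The set $G_2$ consists of the Choi matrices of real quantum channels, and projections of this kind are used in process tomography (Knee et al., 2018).

For diagonal $V$ and one trace constraint, (1) becomes the projection onto a simplex. Liu and Ye (2009) treated this case as a root finding problem. They observed that bisection gains only one bit per step, however regular the function is, and they accelerated it with Newton and secant steps. Their improved bisection took very few iterations in experiments, but its proven guarantee was essentially that of bisection. We ask how much such a hybrid gains in the worst case.

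The question is most pressing for matrices, because there the solution is generally irrational and finite termination is unavailable. Interior point and cutting plane methods have bounds proportional to $\log(1/\varepsilon)$. Real algebraic methods achieve $\log\log(1/\varepsilon)$ at a cost exponential in the dimension (Renegar, 1992). The Newton method of Qi and Sun (2006) converges quadratically, by the strong semismoothness theorem of Sun and Sun (2002). However, this guarantee is local, and its constant deteriorates with the smallest nonzero eigenvalue at the solution. That eigenvalue can be $2^{-2^{\Omega(n)}}$ even for inputs whose entries have constant bit size (Section 4.2). Recent global analyses give linear rates followed by asymptotic superlinear convergence (Alphonse et al., 2025; 2026).

In this paper, we remove the dependence on small eigenvalues. We assume that an integer $\kappa\ge4$ is given such that, for all $X$ and $\mathbf h$,

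$$\|\mathcal AX\|\le\|X\|,\quad \|V\|\le1,\quad \|X^\star\|\le1,\quad \mathrm{tr}\big(X^\star(\mathcal A^*\mathbf h)^2\big)\ge\|\mathbf h\|^2/\kappa. \tag{4}$$

The first three conditions only fix the scale. The last holds for some $\kappa$ exactly when $X^\star$ is primal nondegenerate (Alizadeh et al., 1997), and it implies $m\le n^2$.

For the sets in (3), nondegeneracy is automatic. On $G_1$ we have $\mathrm{tr}(X\,\mathrm{Diag}(\mathbf h)^2)=\|\mathbf h\|^2$ and $\|X\|\le n$. Dividing $V$ and $\mathbf b$ by an integer $R\ge\max(4,n,\|V\|)$ therefore gives $\kappa=R$. For $G_2$, the constraint matrices $(\mathbf e_i\mathbf e_j^T+\mathbf e_j\mathbf e_i^T)\otimes I_q/(2q)$, $i\le j$, similarly give $\kappa=2q^2R$.

Our results are as follows.

1. An improved bisection solves (1) to accuracy $\varepsilon$ in $\mathrm{poly}(n,\log\kappa)\log\log(1/\varepsilon)$ operations (Theorem 2). To our knowledge, no bound of this form was known, even for $G_1$.
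2. The doubly logarithmic iteration bound extends to every semialgebraic convex set, with constants depending only on the set (Theorem 3 and Corollary 1).
3. Exact questions about $X^\star$ reduce in polynomial time to PosSLP (Theorem 4). This is the problem of deciding whether an integer built from $1$ by a given sequence of additions, subtractions and multiplications is positive (Allender et al., 2009). Conversely, PosSLP reduces to comparing two entries of $\pi_{G_1}(V)$ (Theorem 5).

The key fact is that Newton's method can be slow only while its error is comparable to one of $n$ numbers. Counting difficult scales in this way has precedents in polynomial root finding (Renegar, 1987) and linear programming (Vavasis & Ye, 1996). Etessami et al. (2012) used Newton's method to prove an equivalence with PosSLP for branching processes. Tarasov and Vyalyi (2008) proved that general semidefinite feasibility is PosSLP-hard.

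**Notation:** $\|\cdot\|_2$ is the spectral norm. The matrices $Y_+$, $Y_-$ and $|Y|$ are obtained by applying $y^+=\max(y,0)$, $\max(-y,0)$ and $|y|$ to the eigenvalues of $Y$. Logarithms are binary unless a base is shown, and $0<\varepsilon\le1/4$. An *operation* is one of $+,-,\times,\div$ or a comparison, with constants $0$ and $1$. We count these operations, not bit operations.

**Organization:** Section 2 derives the root finding problem and the main inequality. Section 3 gives the algorithm, Section 4 treats exact computation, and Section 5 concludes.

## 2. Reformulation as a Root Finding Problem

Let $Y$ and $Z$ be symmetric, with eigenvalues $y_i,z_j$ and orthonormal eigenvectors $\mathbf p_i,\mathbf q_j$. Put $w_{ij}=\langle\mathbf p_i,\mathbf q_j\rangle^2$. For scalar functions $\phi,\psi$, expansion in the basis $\mathbf p_i\mathbf q_j^T$ gives

$$\langle\phi(Y)-\phi(Z),\psi(Y)-\psi(Z)\rangle=\sum_{i,j}w_{ij}\big(\phi(y_i)-\phi(z_j)\big)\big(\psi(y_i)-\psi(z_j)\big). \tag{5}$$

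In particular, $Y\mapsto Y_+$ and $Y\mapsto|Y|$ are 1-Lipschitz, and

$$\langle Y_+-Z_+,Y-Z\rangle\ge\|Y_+-Z_+\|^2. \tag{6}$$

### 2.1. The Auxiliary Function

Over $X\succeq0$, the Lagrangian $\frac12\|X-V\|^2+\langle\lambda,\mathcal AX-\mathbf b\rangle$ is minimized at $(V-\mathcal A^*\lambda)_+$. As in (Malick, 2004), we therefore seek a root of

$$f(\lambda)=\mathcal A(V-\mathcal A^*\lambda)_+-\mathbf b,\qquad\lambda\in\mathbb R^m. \tag{7}$$

At any root, the minimizer of the Lagrangian is feasible and hence equals $X^\star$.

**Lemma 1** *The function $f$ has a root $\lambda^\star$ with $\|\lambda^\star\|\le\kappa$.*

**Proof:** Suppose that $\mathbf b$ is not interior to the cone $\{\mathcal AX\mid X\succeq0\}$. A supporting hyperplane gives $\mathbf h\ne0$ with $\mathcal A^*\mathbf h\succeq0$ and $\langle\mathcal A^*\mathbf h,X^\star\rangle=0$. Then $X^\star\mathcal A^*\mathbf h=0$, contradicting (4). Thus the optimal value of (1), a convex function of the right-hand side, is finite near $\mathbf b$. It has a subgradient there, which provides a Lagrange multiplier $\lambda^\star$, and $X^\star=(V-\mathcal A^*\lambda^\star)_+$.

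This identity implies $(\mathcal A^*\lambda^\star)(X^\star)^{1/2}=(V-X^\star)(X^\star)^{1/2}$. Taking squared norms and using (4), we get $\|\lambda^\star\|^2/\kappa\le4\le\kappa$. □

We write $Z^\star=V-\mathcal A^*\lambda^\star$, so that $\|Z^\star\|\le1+\kappa$. Newton's method uses the standard generalized derivative of the positive part. In an eigenbasis of $Y$, it is

$$(J_YH)_{il}=\Omega_{il}H_{il},\qquad \Omega_{il}=\frac{y_i^++y_l^+}{|y_i|+|y_l|}\in[0,1], \tag{8}$$

with $0/0=0$.

**Lemma 2** *Let $K=6\kappa^2$.*

*i) If $r=\|\lambda-\lambda^\star\|\le3\kappa$, then $r/K\le\|f(\lambda)\|\le r$.*

*ii) If $\|Y-Z^\star\|\le1/(2\kappa)$, then $\mathcal AJ_Y\mathcal A^*\succeq I/K$.*

**Proof:** The upper bound in *i*) follows from the Lipschitz property. For the lower bound, let $Y=V-\mathcal A^*\lambda$, so that $\|Y\|_2+\|Z^\star\|_2\le6\kappa$. Checking signs shows that

$$(|y|+|z|)(y^+-z^+)(y-z)\ge z^+(y-z)^2$$

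for all real $y,z$. By (5) and (4),

$$\langle f(\lambda),\lambda^\star-\lambda\rangle=\langle Y_+-X^\star,Y-Z^\star\rangle\ge\frac{\mathrm{tr}(X^\star(Y-Z^\star)^2)}{6\kappa}\ge\frac{r^2}{K}.$$

For *ii*), let $H=\mathcal A^*\mathbf h$ with $\|\mathbf h\|=1$. Since $\|Y\|_2\le2\kappa$, (8) gives $\langle H,J_YH\rangle\ge\mathrm{tr}(Y_+H^2)/(2\kappa)$. Moreover, $\mathrm{tr}(Y_+H^2)\ge1/\kappa-\|Y_+-X^\star\|\ge1/(2\kappa)$. □

### 2.2. Accuracy of the Linear Model

Our main inequality bounds the linearization error at every distance and for every spectrum. When $\beta$ is the smallest nonzero $|z_j|$, it reduces to a strong semismoothness estimate as in (Sun & Sun, 2002). The Lyapunov equation in the proof is a standard tool of that literature. What matters here is that $\beta$ is arbitrary.

**Theorem 1** *For all symmetric $Y,Z$ and all $\beta>0$,*

$$\|Y_+-Z_+-J_Y(Y-Z)\|\le\frac{6\|Y-Z\|^2}{\beta}+\sum_{j:\,|z_j|<\beta}|z_j|. \tag{9}$$

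**Proof:** Let $r=\|Y-Z\|$. Since $J_YY=Y_+$, the matrix on the left is $E=J_YZ-Z_+$. We work in an eigenbasis of $Y$ and set $S=\{i\mid |y_i|\le\beta/2\}$.

We first bound the entries outside $S\times S$. We have $2Z_+=Z+|Z|$ and $(|y_i|+|y_l|)(2\Omega_{il}-1)=y_i+y_l$. Hence

$$\begin{aligned}2(|y_i|+|y_l|)E_{il}&=(YZ+ZY-|Y||Z|-|Z||Y|)_{il}\\&=\big((|Y|-|Z|)^2-(Y-Z)^2\big)_{il}.\end{aligned}$$

The last matrix has norm at most $2r^2$. Outside $S\times S$ the coefficient of $E_{il}$ exceeds $\beta$, so this part of $E$ has norm at most $2r^2/\beta$.

Next, write $E_{il}=(\Omega_{il}-1)(Z_+)_{il}-\Omega_{il}(Z_-)_{il}$. The Frobenius norm of a positive semidefinite matrix is at most its trace. Therefore

$$\|E_{SS}\|\le\|(Z_+)_{SS}\|+\|(Z_-)_{SS}\|\le\sum_{i\in S}\sum_jw_{ij}|z_j|.$$

Since $\sum_iw_{ij}=1$, the terms with $|z_j|<\beta$ contribute at most the sum in (9). In each remaining term, $|y_i-z_j|\ge|z_j|/2$, and so $|z_j|\le4(y_i-z_j)^2/\beta$. By (5), these terms contribute at most $4r^2/\beta$. □

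## 3. Efficient Euclidean Projections

We first show how to evaluate $f$ by rational operations. We then describe bisection in $\mathbb R^m$ and combine it with Newton's method.

### 3.1. Evaluating the Auxiliary Function

We use the following result of Renegar (1987). If all roots of a polynomial of degree at most $n$ have modulus at most $B$, they can be approximated to within $\delta'\le B/4$ in $\mathrm{poly}(n)\log\log(B/\delta')$ operations.

**Lemma 3** *Let $\|Y\|\le B$ and $0<\delta\le B/4$. In $\mathrm{poly}(n)\log\log(B/\delta)$ operations, one can compute reals $\tilde y_i$ and mutually orthogonal rank-one projectors $P_1,\dots,P_n$ such that $\tilde Y=\sum_i\tilde y_iP_i$ satisfies $\|\tilde Y-Y\|\le\delta$.*

**Proof:** Put $\delta'=\delta/(2n)$. At step $i$, let $\Pi=I-\sum_{l<i}P_l$, and let $T$ be the restriction of $\Pi Y$ to the range of $\Pi$. Compute the characteristic polynomial of $T$, and find a real $\tilde y_i$ within $\delta'$ of one of its roots.

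If $T-\tilde y_iI$ is singular, take a nonzero $\mathbf u_i$ in its kernel. Otherwise, take the longest column $\mathbf u_i$ of $(T-\tilde y_iI)^{-1}\Pi$, whose norm is at least $1/(\sqrt n\delta')$. In both cases,

$$\|\Pi(Y-\tilde y_iI)\mathbf u_i\|\le\sqrt n\,\delta'\|\mathbf u_i\|.$$

Set $P_i=\mathbf u_i\mathbf u_i^T/\mathbf u_i^T\mathbf u_i$. In the orthonormal basis $\mathbf u_i/\|\mathbf u_i\|$, the part of each column of $Y-\tilde Y$ on or below the diagonal has norm at most $\sqrt n\delta'$. By symmetry, $\|Y-\tilde Y\|\le\sqrt2\,n\delta'\le\delta$. □

An *evaluation* at $\lambda$ applies Lemma 3 to $Y=V-\mathcal A^*\lambda$. It returns $\tilde Y_+$, the operator $J_{\tilde Y}$, and

$$\tilde f=\mathcal A\tilde Y_+-\mathbf b.$$

These are rational expressions in the computed data, because $J_{\tilde Y}H=\sum_{i,l}\Omega_{il}P_iHP_l$. We call $e=\|\tilde f\|$ the *residual*, and note that $\|\tilde f-f(\lambda)\|\le\delta$. Norms are compared through their squares.

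### 3.2. Projections by Bisection

In $\mathbb R^m$, the role of bisection is played by the central-cut ellipsoid method (Grötschel et al., 1988, Theorem 3.2.1). We need the following consequence of its analysis. Suppose that an unknown ball of radius $\eta/2$ lies in a known ball of radius $O(R)$, where $\eta\le R$. Suppose also that each query point is answered by a halfspace that contains the unknown ball and has the query point on its boundary. Then only $O(m^2\log(2mR/\eta))$ queries can be answered. The method takes $\mathrm{poly}(m,\log(2R/\eta))$ operations, since after rescaling it rounds to polynomially many bits, which can be done by comparisons. It suffices to know $R$ and $\eta$ within a factor $\mathrm{poly}(m)$, so the rescaling needs no square roots.

**Lemma 4** *Suppose that $\|\mathbf c-\lambda^\star\|\le R\le\kappa$ and $2\delta\le\eta\le R$. There is a procedure $\mathrm{BIS}(\mathbf c,R,\eta)$ that uses $O(m^2\log(2mR/\eta))$ evaluations and returns $\lambda$ with $\|\lambda-\lambda^\star\|\le3R$ and residual at most $\eta$.*

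**Proof:** The unknown ball is centered at $\lambda^\star$. If a query satisfies $\|\lambda-\mathbf c\|>2R$, answer with the inward normal $\mathbf c-\lambda$. Otherwise evaluate at $\lambda$, and stop if $e\le\eta$.

If $e>\eta$, answer with the inward normal $\tilde f$. To check this answer, let $t=\|\tilde Y_+-X^\star\|\ge e$. By (6),

$$\langle\tilde f,\lambda^\star-\lambda\rangle=\langle\tilde Y_+-X^\star,Y-Z^\star\rangle\ge t^2-t\delta\ge e\eta/2.$$

So the halfspace contains the unknown ball, and the procedure must stop within the stated number of queries. □

### 3.3. Projections by Improved Bisection

Set $M=(n+56)K^3$ and $\delta=\varepsilon/(2M^2)$. The algorithm starts from $\lambda=\mathrm{BIS}(\mathbf 0,\kappa,1/M)$. While $e>\varepsilon/M$, it performs the following iteration:

1. Compute the Newton point $\lambda_T=\lambda+(\mathcal AJ_{\tilde Y}\mathcal A^*)^{-1}\tilde f$ and its residual $e_T$.
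2. If $e_T\le e/M$, replace $\lambda$ by $\lambda_T$. Otherwise, replace it by $\mathrm{BIS}(\lambda,2Ke,e/M)$.

It then outputs $\tilde Y_+$.

**Theorem 2** *Under (4), the output is within $\varepsilon$ of $X^\star$. The number of iterations is*

$$O\!\left(n\log\Big(2+\frac{\log(1/\varepsilon)}{n\log(n\kappa)}\Big)\right), \tag{10}$$

*and at most $4(n+1)$ of them call $\mathrm{BIS}$. In total, the algorithm uses $O(nm^2\log(n\kappa)+n\log\log(1/\varepsilon))$ evaluations and $\mathrm{poly}(n,\log\kappa)\log\log(1/\varepsilon)$ operations.*

**Proof:** We first analyze one iteration, and then count the iterations. Let $z_j$ be the eigenvalues of $Z^\star$, and define the set of *scales*

$$\Sigma=\{\delta,1\}\cup\{|z_j|\mid\delta<|z_j|<1\}.$$

The algorithm does not need to know $\Sigma$.

We show by induction that every iterate has $r=\|\lambda-\lambda^\star\|\le3\kappa$ and $e\le1/M$. This holds initially by Lemma 4. During an iteration we have $e>\delta$, so Lemma 2 gives

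$$r\le K(e+\delta)\le2Ke,\qquad\|\tilde Y-Z^\star\|\le3Ke\le1/(2\kappa).$$

Thus the Newton matrix has an inverse of norm at most $K$. Since $e/M>2\delta$ and $2Ke\le1$, the call to BIS meets the hypotheses of Lemma 4.

Let $\alpha\le e<\beta$ be consecutive scales, and put $E=\tilde Y_+-Z^\star_+-J_{\tilde Y}(\tilde Y-Z^\star)$. Using $Y-Z^\star=-\mathcal A^*(\lambda-\lambda^\star)$, we obtain

$$\lambda_T-\lambda^\star=(\mathcal AJ_{\tilde Y}\mathcal A^*)^{-1}\mathcal A\big(E+J_{\tilde Y}(\tilde Y-Y)\big).$$

Every $|z_j|<\beta$ is at most $\alpha$, so Theorem 1 gives $\|E\|\le54K^2e^2/\beta+n\alpha$. Since $\delta\le\alpha$, it follows that

$$e_T\le\|\lambda_T-\lambda^\star\|+\delta\le M\max(\alpha,\,e^2/\beta). \tag{11}$$

In particular, $\|\lambda_T-\lambda^\star\|\le Me\le1$, which completes the induction. At termination,

$$\|\tilde Y_+-X^\star\|\le r+\delta\le K(e+\delta)+\delta\le3K\varepsilon/M\le\varepsilon.$$

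Next, we count the iterations with $e\in[\alpha,\beta)$. Each one divides the residual by at least $M$. Hence at most two have $e>\beta/M^2$, and at most two have $e<M^2\alpha$. The others satisfy

$$M^2\alpha\le e\le\beta/M^2. \tag{12}$$

For these, (11) gives $e_T\le e/M$, so the Newton point is accepted. There are at most $n+1$ intervals $[\alpha,\beta)$, which bounds the number of calls to BIS.

Put $u=Me/\beta$, so that $u\le1/M$ under (12). If two successive iterates satisfy (12), then $e_T>M\alpha$, and (11) shows that the new value of $u$ is at most $u^2$. If $t+1$ iterates satisfy (12), we therefore have $\alpha/\beta\le M^{-2^t}$. Thus the interval accounts for at most

$$5+\log\big(1+\log_M(\beta/\alpha)\big)$$

iterations. The numbers $\log_M(\beta/\alpha)$ sum to $\log_M(1/\delta)\le3+\log_M(1/\varepsilon)$, and concavity of the logarithm gives (10).

Finally, each call to BIS has $R/\eta=\mathrm{poly}(n,\kappa)$, and each evaluated matrix has norm at most $5\kappa$. Lemmas 3 and 4 give the remaining bounds. □

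### 3.4. Discussions

#### 3.4.1. Sharpness of the Bounds

No algorithm can avoid the factor $\log\log(1/\varepsilon)$. The projection of $\left(\begin{smallmatrix}1&1\\1&0\end{smallmatrix}\right)$ onto $\{X\succeq0\mid\mathrm{tr}X=1\}$ has off-diagonal entry $1/\sqrt5$. On this input, $T$ operations produce rationals with $2^{O(T)}$ bits. By Liouville's inequality, the error is at least $2^{-2^{O(T)}}$.

The factor $n$ in (10) also reflects the true behavior of Newton's method, because quadratic convergence may have to start afresh at each scale.

**Lemma 5** *Let $n=2k$ and $\varepsilon\le(5n)^{-n}$. There is an instance with $m=1$ and, after scaling, $\kappa=2n$, on which Newton's method converges monotonically but needs at least $k\big\lfloor\log\frac{\log(1/\varepsilon)}{k\log(5n)}\big\rfloor$ steps to reach error below $\varepsilon/2$.*

**Proof:** Put $\sigma_j=\varepsilon^{j/k}$. Let $V$ have diagonal blocks $\left(\begin{smallmatrix}0&\sigma_j\\\sigma_j&0\end{smallmatrix}\right)$ for $0\le j<k$. Let $\mathcal AX$ be $k^{-1/2}$ times the sum of the upper left entries of the blocks, and let $\mathbf b=\mathcal AV_+$. Then $X^\star=V_+$, $\|V\|\le2$, and $\mathrm{tr}(X^\star(\mathcal A^*1)^2)\ge1/n$. Halving $V$ and $\mathbf b$ gives (4) with $\kappa=2n$.

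In the variable $x=-\lambda/\sqrt k$, we have $\sqrt kf=F=\sum_jF_j$, where

$$F_j(x)=\frac12\Big(x+w_j+\frac{x^2}{4w_j}-\sigma_j\Big),\qquad w_j=\sqrt{\sigma_j^2+x^2/4}.$$

Here $F_j(0)=0$, and $\frac12\le F_j'\le1$ for $x\ge0$. Also $F_j''=3\sigma_j^4/(8w_j^5)$ is positive, and it is at least $1/(5\sigma_j)$ on $[0,\sigma_j]$. Starting from $x=1$, the Newton iterates decrease to $0$. For every $j<k$, the successor of $x$ is

$$\frac1{F'(x)}\int_0^xtF''(t)\,dt\ge\frac{\min(x,\sigma_j)^2}{5n\sigma_j}.$$

Consider the last iterate that is at least $\sigma_j$. By induction, $t$ steps later we have $x\ge\sigma_j(5n)^{1-2^t}$. Hence each of the $k$ intervals $[\sigma_{j+1},\sigma_j)$ contains at least $\big\lfloor\log\frac{\log(1/\varepsilon)}{k\log(5n)}\big\rfloor$ iterates. At each of them, the error of the projection is at least $x/2\ge\varepsilon/2$. □

#### 3.4.2. Other Convex Sets

Semialgebraic Lipschitz maps are semismooth at each point (Bolte et al., 2009), with constants that depend on the point. We now show that this dependence is confined to a bounded number of scales. The proof uses curves of worst points, as in (Kurdyka, 1998; Davis & Drusvyatskiy, 2021).

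We write $\partial F$ for the Clarke Jacobian (Clarke, 1983), and use semialgebraic choice, monotonicity and uniform finiteness (van den Dries, 1998). We also need a chain rule (Davis et al., 2020, Theorem 5.8, applied to each coordinate). If $F$ is semialgebraic and Lipschitz and $\mathbf y(r)$ is a $C^1$ curve, then for almost every $r$ we have $(F\circ\mathbf y)'(r)=J\mathbf y'(r)$ for all $J\in\partial F(\mathbf y(r))$.

**Theorem 3** *Let $F:\mathbb R^p\to\mathbb R^q$ be semialgebraic and 1-Lipschitz. There are constants $s$, $c\ge1$ and $\theta\in(0,1]$ with the following property. For every $\mathbf z$, there is a set $\Sigma_{\mathbf z}$ of at most $s$ positive numbers such that*

$$\|F(\mathbf y)-F(\mathbf z)-J(\mathbf y-\mathbf z)\|\le c\,r\max_{\sigma\in\Sigma_{\mathbf z}}\min(r/\sigma,\sigma/r)^\theta \tag{13}$$

*whenever $r=\|\mathbf y-\mathbf z\|>0$ and $J\in\partial F(\mathbf y)$.*

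**Proof:** Throughout, "bounded" means bounded independently of $\mathbf z$. Let $r\Delta_{\mathbf z}(r)$ be the maximum of the left side of (13) for given $r$. Then $\Delta_{\mathbf z}(r)\le2$, and $\Delta$ is semialgebraic in $(\mathbf z,r)$. Choose a maximizing $\mathbf y$ semialgebraically in $(\mathbf z,r)$, and put

$$\mathbf u(r)=(\mathbf y-\mathbf z)/r,\qquad \mathbf w(r)=(F(\mathbf y)-F(\mathbf z))/r.$$

The coordinates of $\mathbf u$ and $\mathbf w$ lie in $[-1,1]$. They are $C^1$ and monotone between a bounded number of breakpoints. The chain rule gives $(r\mathbf w)'=J(r\mathbf u)'$, that is, $\mathbf w-J\mathbf u=r(J\mathbf u'-\mathbf w')$ almost everywhere. Therefore

$$\int_0^\infty\Delta_{\mathbf z}(r)\frac{dr}r\le\int_0^\infty(\|\mathbf u'\|+\|\mathbf w'\|)\,dr\le c_1. \tag{14}$$

For $t>1$, define $\Phi(t)=\sup_{\mathbf z,\,\sigma>0}\inf_{\sigma<r<t\sigma}\Delta_{\mathbf z}(r)$. This function is semialgebraic and bounded, and by (14) it tends to zero. Its Puiseux expansion at infinity gives $\Phi(t)\le c_2t^{-\theta_1}$ for some $\theta_1>0$.

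The graph of $\Delta_{\mathbf z}$ has empty interior and is described by a bounded number of polynomials of bounded degree. The product of those that are not identically zero vanishes on the graph. Let $\nu$ bound the degree of this product, and put $\Lambda=(\nu+1)^2$. Wherever $\Delta_{\mathbf z}(r)>0$, its two largest terms agree in absolute value within a factor $\Lambda$. Thus

$$\Lambda^{-1}\le\gamma r^a\Delta_{\mathbf z}(r)^b\le\Lambda \tag{15}$$

for one of a bounded number of triples $(\gamma,a,b)$. Here $\gamma>0$, and $(a,b)\ne(0,0)$ are integers with $|a|\le\nu$ and $0\le b\le\nu$. We put $1$ in $\Sigma_{\mathbf z}$ and add scales for each triple.

If $a\ne0$, add $\sigma=\gamma^{-1/a}$. When $b=0$ or $(\sigma/r)^a\ge1$, (15) and $\Delta_{\mathbf z}\le2$ bound $r/\sigma$ above and below, so (13) holds for a suitable $c$. Otherwise, (15) gives $\Delta_{\mathbf z}(r)\le\Lambda\min(r/\sigma,\sigma/r)^{1/\nu}$.

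If $a=0$, the solutions $r$ of (15) form a bounded number of intervals and points. By (14), each has endpoints $0<\sigma\le\sigma'<\infty$, and we add $\sigma$. The case $\sigma=\sigma'$ is immediate. Otherwise, $\Delta_{\mathbf z}$ varies by a factor at most $\Lambda^2$ on the interval, so there

$$\Delta_{\mathbf z}(r)\le\Lambda^2\Phi(\sigma'/\sigma)\le\Lambda^2c_2(\sigma/r)^{\theta_1}.$$

This proves (13) with $\theta=\min(\theta_1,1/\nu)$. □

**Corollary 1** *Let $C$ be a closed convex semialgebraic set, and let $s,c,\theta$ be the constants for $F=\pi_C$. Let $f(\lambda)=A\pi_C(\mathbf v-A^T\lambda)-\mathbf b$, with $\|A\|_2\le1$, have a root $\lambda^\star$. Suppose that $AJA^T\succeq I/K$ whenever $\|\lambda-\lambda^\star\|\le1$ and $J\in\partial\pi_C(\mathbf v-A^T\lambda)$. Run the iteration of Section 3.3 with exact evaluations and $M=3cK^2$, starting within $1/M$ of $\lambda^\star$. Then it comes within $\varepsilon$ of $\lambda^\star$ in $O((s/\theta)\log\log(1/\varepsilon))$ iterations.*

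**Proof:** Clarke's mean value theorem gives $r/K\le e\le r$ for $r\le1$. Lemma 4 still applies, because (6) holds for every convex projection. Let $\alpha\le r<\beta$ be consecutive members of $\Sigma_{\mathbf z}\cup\{\varepsilon,1\}$, where $\mathbf z=\mathbf v-A^T\lambda^\star$, and put $\omega=\max(\alpha/r,r/\beta)$. The right side of (13) is nondecreasing in $r$, so

$$\|\lambda_T-\lambda^\star\|\le cKr\omega^\theta.$$

Both candidate points thus stay within distance $1$ of $\lambda^\star$, and each iteration divides $r$ by at least $M/K\ge\sqrt M$.

For fixed $\alpha,\beta$, only $O(1/\theta)$ iterations can have $\omega^\theta>M^{-2}$. In the others, the Newton point is accepted and its error is at most $r\omega^{\theta/2}$. Such a step either multiplies $\log(\beta/r)$ by at least $1+\theta/2$, or multiplies $\log(r/\alpha)$ by at most $1-\theta/2$. Both quantities are monotone, and they lie in $[1,\log(1/\varepsilon)]$ before each such step. Hence there are $O(\theta^{-1}\log\log(1/\varepsilon))$ such steps. Summing over at most $s+1$ intervals gives the bound. □

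## 4. Exact Euclidean Projections

By Theorem 2, polynomially many operations yield exponentially many correct bits. We now use this to determine the complexity of exact questions.

### 4.1. Reduction to PosSLP

**Theorem 4** *Let $V,\mathcal A,\mathbf b$ be rational and satisfy (4), with $\kappa$ given in binary. Let $\Psi$ be a polynomial in the entries of $X$, given by a division-free arithmetic circuit with rational constants. Then the sign of $\Psi(X^\star)$ can be computed in a number of operations polynomial in the input length, and hence in polynomial time with a PosSLP oracle. For $G_1$ and $G_2$, this holds for every rational $V$.*

**Proof:** Let $L$ be the input length. The number $t=\Psi(X^\star)$ is the only real number for which the system

$$X=BB^T,\quad X-V+\mathcal A^*\lambda=CC^T,\quad B^TC=0,\quad\mathcal AX=\mathbf b,\quad t=\Psi(X)$$

has a solution. After adding one variable per gate, this is a quadratic system of size $\mathrm{poly}(L)$.

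Eliminating $k$ existential variables from a quadratic system with one free variable and $\tau$-bit coefficients yields integer polynomials of degree $2^{O(k)}$ with $\tau2^{O(k)}$-bit coefficients (Basu et al., 2006, Theorem 14.16). Since the resulting formula defines a single point, $t$ is a root of a nonzero one of these polynomials. Thus either $t=0$ or $|t|\ge\gamma=2^{-2^{\mathrm{poly}(L)}}$.

On the ball of radius $2$, the Lipschitz constant of $\Psi$ is at most $2^{2^{\mathrm{poly}(L)}}$. So an accuracy $\varepsilon=2^{-2^{\mathrm{poly}(L)}}$, obtained by repeated squaring, determines $t$ to within $\gamma/3$. This determines its sign, and Theorem 2 bounds the number of operations. Finally, rational operations can be simulated by storing circuits for numerators and denominators, with the oracle answering comparisons (Allender et al., 2009). □

Theorem 4 covers comparisons between entries, and comparisons of $\|X^\star-V\|$ with a rational number. It also gives the rank of $X^\star$, because the coefficients of the characteristic polynomial have circuits of polynomial size (Berkowitz, 1984).

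### 4.2. Hardness for Correlation Matrices

**Theorem 5** *Deciding whether one given entry of $\pi_{G_1}(V)$ exceeds another, for rational $V$, is polynomial-time Turing equivalent to PosSLP.*

One direction is Theorem 4. For the other, we first remove subtractions by writing each value as a difference, following Tarasov and Vyalyi (2008). Squares of vectors are taken entrywise.

**Lemma 6** *From an instance of PosSLP, one can construct in polynomial time nonnegative integer matrices $L_1,\dots,L_d$, with row sums at most $96$, and two indices, with the following property. If $\mathbf a_0=1$ and $\mathbf a_j=L_j\mathbf a_{j-1}^2$, then the two indexed entries of $\mathbf a_d$ are distinct, and the first is larger exactly for a positive instance.*

**Proof:** Let $s_0=1,s_1,\dots,s_\ell$ be the values computed by the program. Replacing its output $s$ by $2s-1$, we may assume that $s_\ell\ne0$.

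At stage $k$, we have nonnegative integers $p_i,q_i$ for $i\le k$, with $p_i-q_i=c_ks_i$ for a common $c_k>0$. The vector $\mathbf a_{k+1}$ lists all sums of two of these numbers, with repetition allowed. We start with $(p_0,q_0)=(1,0)$ and $L_1=(2,1,0)^T$.

Since $s_0=1$, each of $s_0,\dots,s_{k+1}$ is a signed sum of at most two products $s_is_j$ with $i,j\le k$. Expand these products and use $8xy=4(x+y)^2-(2x)^2-(2y)^2$. This writes $8c_k^2s_i$ as an integer combination of the entries of $\mathbf a_{k+1}^2$, with total absolute coefficient at most $48$. The positive terms define the new $p_i$, and the negative terms define the new $q_i$. Their pairwise sums define $L_{k+2}$. Finally, take $d=\ell+1$ and the entries $2p_\ell$ and $2q_\ell$. □

**Proof of Theorem 5:** We first build a system of equations whose solution follows the recursion of Lemma 6. We then realize it as the equation $f(\lambda)=0$ for $G_1$.

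For $t=\max(|x|,|y|)<1$, the upper left entry of $\left(\begin{smallmatrix}x&1\\1&y\end{smallmatrix}\right)_+$ is $(1+x)/2+g(x,y)$, where

$$g(x,y)=\frac{w-1}2+\frac{x^2-y^2}{8w},\qquad w=\sqrt{1+(x-y)^2/4}.$$

The bounds $|\sqrt{1+u}-1-u/2|\le u^2/8$ and $|(1+u)^{-1/2}-1|\le u/2$, for $u\ge0$, give

$$\Big|g(x,y)-\frac{3x^2-2xy-y^2}{16}\Big|\le\frac{5t^4}{16},\qquad|g(x,y)|\le t^2. \tag{16}$$

*The equations.* Form a multigraph with levels $0,\dots,2d$. Levels $0,\dots,d$ have one node each, and consecutive ones are joined by $16$ edges. For $j\ge1$, the nodes of level $d+j$ index the entries of $\mathbf a_j$. A node $v$ on this level is joined to a node $u$ on the previous level by $16L_j(v,u)$ edges. All degrees are even. Let $D\ge16$ be the largest degree, and put $\rho=1/(4D)$. Consider the equations

$$Dh_v+\sum_{\text{edges }vu}g(h_v,h_u)=\tau_v, \tag{17}$$

where $\tau_v=1/8$ on level $0$ and $\tau_v=0$ elsewhere.

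By (16), the map with coordinates $(\tau_v-\sum g(h_v,h_u))/D$ sends the cube $\|\mathbf h\|_\infty\le\rho$ into itself. Brouwer's theorem gives a solution $\mathbf h$ of (17) in this cube. Its value on level $0$ is at least $\rho/2-\rho^2>0$.

Let $\mu_k$ be the largest $|h_v|$ on level $k$, and put $\mu_{2d+1}=0$. If $k\ge1$ and $\mu_{k+1}\le\mu_k$, then (16) and (17) give $\mu_k\le\max(\mu_{k-1},\mu_k)^2$. Since $\mu_k<1$, downward induction yields

$$\mu_k\le\mu_{k-1}^2\qquad(1\le k\le2d). \tag{18}$$

Let $v$ lie on level $k\ge1$. By (16) and (18), an edge to the previous level has $|g(h_v,h_u)+h_u^2/16|\le\mu_{k-1}^3$. An edge to the next level has $|g(h_v,h_u)|\le\mu_{k-1}^3$. Write $\mathbf h_k$ for the values on level $k$, and set $L_j=(1)$ for $j\le0$. We obtain

$$\|\mathbf h_k-D^{-1}L_{k-d}\mathbf h_{k-1}^2\|_\infty\le\mu_{k-1}^3. \tag{19}$$

Since $\rho<1/D$, (19) shows that the values on levels $0,\dots,d$ are positive. By (18), the value $\xi$ on level $d$ satisfies $0<\xi\le(4D)^{-2^d}$.

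We now compare $\mathbf h_{d+j}/\xi^{2^j}$ with $\mathbf a_j/D^{2^j-1}$. The rows of $L_j/D$ sum to at most $1/16$. Together with (18), this shows that both vectors have entries in $[-1,1]$. By (19), their maximum-norm distance $\zeta_j$ satisfies $\zeta_0=0$ and $\zeta_j\le\zeta_{j-1}/8+\xi$. Hence $\zeta_d\le2\xi$. The two indexed entries of $\mathbf a_d/D^{2^d-1}$ differ by at least $D^{1-2^d}>4\xi$. So the corresponding entries of $\mathbf h_{2d}$ are in the same order.

*The matrix.* Choose a power of four $N$ with $4D\le N<16D$, and give each node a group of $N$ indices. Define a block-diagonal matrix $W$ as follows. Each edge contributes a block $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, using one new index from the group of each endpoint. All other blocks have size one. In the group of $v$, exactly $D-\deg(v)/2$ of them are positive: one equals $N/2$, one equals $N/2-D+2-\tau_v$, and the others equal $1$. The remaining blocks equal $-1$.

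Let $H$ be diagonal, with value $h_v$ throughout the group of $v$. No block meets a group twice, so the restriction of $(W+H)_+$ to this group is diagonal. By (17), its trace is

$$N+Dh_v+\sum_{\text{edges }vu}g(h_v,h_u)-\tau_v=N.$$

Let $Q$ act on each group as the normalized Sylvester–Hadamard matrix, whose entries $\pm1/\sqrt N$ are rational. Its first two rows agree in $N/2$ columns. We order each group so that these columns hold the block $N/2$ and otherwise only blocks $-1$. This is possible because the edge blocks and the other positive blocks occupy at most $3D/2\le N/2$ indices of the group.

Set $V=QWQ^T$, which can be computed in polynomial time without knowing $\mathbf h$. Since $Q$ commutes with $H$,

$$X=(V+H)_+=Q(W+H)_+Q^T.$$

Each diagonal entry of $X$ is the trace of its group divided by $N$, and so equals $1$. Thus $-\mathrm{diag}(H)$ is a root of (7), and $X=\pi_{G_1}(V)$. The $(1,2)$ entry of $X$ within the group of $v$ is

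$$\frac1N\big((N/2+h_v)-(N/2-h_v)\big)=\frac{2h_v}N.$$

Comparing these entries for the two output nodes decides the PosSLP instance. □

The construction also justifies the claim about small eigenvalues in Section 1. Keep only levels $0,\dots,d$, with $d\ge2$, so that $D=32$, $N=256$ and $n=256(d+1)$. In the last group, change two blocks equal to $1$ into $0$ and $2$. Since $\xi>0$, all group traces are unchanged. The entries of $V$ have constant bit size, while $\pi_{G_1}(V)$ has the positive eigenvalue $\xi\le128^{-2^d}$.

## 5. Conclusion

We have shown that combining bisection with Newton's method reduces the worst-case dependence on accuracy from $\log(1/\varepsilon)$ to $\log\log(1/\varepsilon)$ for nondegenerate projections onto spectrahedra. The cost remains polynomial in the dimension, because each eigenvalue at the solution causes only a constant number of rejected Newton steps. For correlation matrices the result is unconditional, and exact comparison of entries has precisely the complexity of PosSLP.

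Two questions remain open. We do not know whether a polynomial bound of this form holds under Slater's condition alone, without nondegeneracy. We also do not know which families of semialgebraic sets have constants $s$, $1/\theta$ and $\log c$ in Theorem 3 that are polynomial in the dimension.
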